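\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\En}{\mathcal{E}}
\allowdisplaybreaks

\title{One change point at a time: fractional priors and the limits of binary segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary segmentation and the solo spike and slab method both score every location by one linear statistic and act on the largest score. We determine what methods of this kind can achieve on a series of length $T$. A fractional Gaussian prior on the nuisance increments yields a statistic with which plain binary segmentation recovers any number of jumps, at any spacing, once each jump has energy of order $\log^2T$. It needs no bandwidth and no search over subintervals. The errors may be sub-exponential, and the fit satisfies an oracle inequality for every signal. We prove that no linear statistic works at energy of smaller order. For changes in a piecewise polynomial of degree $d-1\ge1$, the exact order is $T^{2d-3}\log T$. Thus no choice of Gaussian nuisance covariance repairs the failure of the solo approach on piecewise-linear signals. The proofs rest on a quantitative maximum principle for a nonlocal operator.

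\vskip 5mm
\textbf{Keywords}: Binary segmentation, spike and slab, maximum principle, optimality
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many algorithms for multiple change point detection look for one change at a time. Suppose that $\mathbf Y=(Y_1,\ldots,Y_T)^\top$ satisfies
\begin{equation}
\label{eq:model}
Y_t=f_t+\epsilon_t,\qquad 1\le t\le T,
\end{equation}
where the errors are centered with scale $\sigma$, and $f$ is piecewise constant or piecewise polynomial. Both the number $K$ of changes and their locations are to be estimated. The difficulty of a jump of size $\kappa$, at distance $\Delta$ from the nearest other jump, is measured by its energy $\kappa^2\Delta/\sigma^2$. With Gaussian errors, energy of order $\log T$ is sufficient and, in the worst case, necessary \citep{wyr20,ver23}.

The standard frequentist method of this kind is binary segmentation \citep{vos81}. It splits the series where the CUSUM statistic is largest and repeats on both parts. \citet{ven92} showed that the noiseless CUSUM always peaks at a true jump. Nevertheless, the consistency results of \citet{ven92} and \citet{fry14} need spacing larger than $T^{3/4}$, and a short segment can be missed even when its energy is almost of order $T$. The accepted remedy is to give up the single scan. One searches over many subintervals \citep{ols04,fry14,bar19,kov23,dav26}, combines many bandwidths \citep{cho22}, or optimizes over all segmentations \citep{kil12}. A single moving sum works when its bandwidth suits the signal \citep{eic18}. For changes in slope, \citet{bar19} gave an example in which the likelihood ratio for one change peaks between two true changes.

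On the Bayesian side, posteriors for all changes jointly go back to product partition models \citep{bh93,fea06}. \citet{cap21}, building on \citet{che19}, proposed the closed-form alternative \textit{solo.cp}. It puts a spike and slab prior on one increment of $f$ and treats all other increments as Gaussian nuisance parameters. They proved a localization rate for a variant of it when $K=1$, and left its optimality for several changes open. They also reported that its analogue for piecewise-linear signals performs poorly. Later methods stack models with a single change \citep{wan20,ber25}, and the localization theory of \citet{ber25} concerns one change.

In this paper, we use the freedom that the solo model offers in the covariance of the nuisance increments. Zero covariance gives the CUSUM, and a multiple of the identity gives \textit{solo.cp}. We ask how well the best covariance can do and, more generally, how well any method can do with one linear statistic per location.

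Our contributions are the following. $(i)$ We give a covariance, with no tuning parameter, for which binary segmentation recovers all jumps of energy at least a constant times $\log^2T$. There is no condition on $K$ or on the spacing. The change to the classical algorithm is to replace a matrix power $-1$ by $-3/4$. $(ii)$ We prove an oracle inequality for the same greedy algorithm that holds for every $f\in\R^T$. $(iii)$ We find the smallest energy at which any linear statistic reliably finds a change. Its order is $\log^2T$ for jumps, and $T^{2d-3}\log T$ for changes in a polynomial of degree $d-1\ge1$. Working with a single scan therefore costs one logarithm for jumps, and a factor $T$ for changes in slope.

Several ingredients come from other areas. Scores for a level shift against a Gaussian state space background are familiar in time series diagnostics \citep{dej98}, and fractional filters have been used for edge detection \citep{mat03}. The link between maximum principles and diagonally dominant inverses is classical in potential theory \citep{del14}. It is close to the exact recovery condition of \citet{tro04}, which \citet{elv21} studied for completely monotone kernels without noise. One step of our main lemma is the barrier proof of the weak Harnack inequality for nonlocal operators \citep{ros19}. To our knowledge, the margin bound at all scales in Lemma~\ref{lem:hopf} and the three results above are new.

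Section~\ref{sec:mod} presents the model and the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

\section{Method}
\label{sec:mod}

Let $D$ be the difference matrix of whichever size is needed, so that $(Df)_j=f_{j+1}-f_j$. Fix $d\ge1$, and put $n=T-d+1$ and $\beta=D^df\in\R^{n-1}$. The change points of order $d$ are the indices $\eta_1<\cdots<\eta_K$ at which $\beta$ is nonzero. They are jumps if $d=1$ and kinks if $d=2$. With $\eta_0=0$ and $\eta_{K+1}=n$, the size, spacing and energy of the $k$th change are
\[
\kappa_k=|\beta_{\eta_k}|,\qquad \Delta_k=\min\{\eta_k-\eta_{k-1},\,\eta_{k+1}-\eta_k\},\qquad \En_k=\kappa_k^2\Delta_k^{2d-1}/\sigma^2 .
\]

To test location $j$, consider the working model
\begin{equation}
\label{eq:solo}
\begin{array}{l}
\mathbf Y\mid f\sim\mathcal N(f,\sigma^2I),\qquad D^df=\xi+Z_j\,\zeta\, e_j,\\[2pt]
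\xi\sim\mathcal N(0,\sigma^2\Sigma),\qquad \zeta\sim\mathcal N(0,\sigma^2\tau_{1,j}^2),\qquad P(Z_j=1)=1-P(Z_j=0)=q_j .
\end{array}
\end{equation}
Here $\xi,\zeta,Z_j$ are independent, $e_j$ is a coordinate vector, and the polynomial part of $f$ has a flat prior. Given $Z_j=0$, the vector $D^d\mathbf Y$ has covariance $\sigma^2A$, where $A=\Sigma+D^d(D^d)^\top$. With $G=A^{-1}$, the Sherman--Morrison formula gives
\begin{equation}
\label{eq:odds}
2\log\frac{P(Z_j=1\mid\mathbf Y)}{P(Z_j=0\mid\mathbf Y)}
=\frac{(GD^d\mathbf Y)_j^2}{\sigma^2(G_{jj}+\tau_{1,j}^{-2})}-\log(1+\tau_{1,j}^2G_{jj})-2\log\frac{1-q_j}{q_j}.
\end{equation}

This suggests a definition. A \emph{scan} is a family of scores
\begin{equation}
\label{eq:scan}
\Lambda_j=\langle w_j,\mathbf Y\rangle^2-b_j,\qquad j=1,\ldots,n-1,
\end{equation}
with arbitrary deterministic $w_j\in\R^T$ and $b_j>0$. It raises an alarm if $\max_j\Lambda_j>0$, and it proposes a maximizer $\hat\jmath$ as a change point. Weighted CUSUMs, moving sums and Gaussian likelihood ratios for one change are scans.

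Take $d=1$, and let $L=DD^\top$ be the $(n-1)\times(n-1)$ tridiagonal matrix with diagonal $2$ and off-diagonal $-1$. The choice $\Sigma=0$ gives the unstandardized CUSUM $L^{-1}D\mathbf Y$. The choice $\Sigma=\tau^2I$ gives $(L+\tau^2I)^{-1}D\mathbf Y$. This is the statistic of \textit{solo.cp}, up to a rescaling of each coordinate and the treatment of the initial level. Without noise both statistics peak at a true jump, for the following reason.

\begin{proposition}
\label{prop:mp}
For an invertible matrix $G$ of order at least two, with inverse $A$, the following are equivalent.
\begin{itemize}
\item[(a)] For every $\beta\ne0$, the maximum of $|(G\beta)_j|$ is attained at some $j$ with $\beta_j\ne0$.
\item[(b)] Whenever $\beta_i=0$, we have $|(G\beta)_i|\le\max_{j\ne i}|(G\beta)_j|$.
\item[(c)] $|A_{ii}|\ge\sum_{j\ne i}|A_{ij}|$ for every $i$.
\end{itemize}
\end{proposition}

With noise, the peak must also stand out by a margin, and neither choice provides one at all scales. Away from the ends of the series, the weights of \textit{solo.cp} decay like $e^{-|t-j|/h}$, where $h\approx1/\tau$ for small $\tau$. Its squared signal-to-noise ratio is of order $\En/h$ at a one-point spike of energy $\En$. At a lone central jump of energy $\En$, it is of order $\En h/T$. No value of $\tau$ serves both unless $\En\gtrsim\sqrt T$.

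We take instead $\Sigma=\sqrt2\,L^{3/4}-L$. This is a covariance matrix because the eigenvalues of $L$ lie in $(0,4)$. Up to a constant, the resulting statistic is
\begin{equation}
\label{eq:frac}
S=L^{-3/4}D\mathbf Y=\frac1{\pi\sqrt2}\int_0^\infty x^{-3/4}\,(L+xI)^{-1}D\mathbf Y\,dx .
\end{equation}
It is thus an integral of the \textit{solo.cp} statistics over the nuisance variance. In the interior of a long series, $S_j$ compares the data on the two sides of $j$ with weights that decay like $|t-j|^{-1/2}$. We choose $\tau_{1,j}$ so that the denominator in \eqref{eq:odds} does not depend on $j$, and then $q_j$ so that the remaining terms do not either. The posterior inclusion probability is then the same increasing function of $|S_j|$ at every location.

\begin{algorithm}[!t]
\caption{Fractional binary segmentation}
\label{alg}
\textbf{Inputs:} $\mathbf Y$ and a threshold $\lambda$. \quad \textbf{Output:} $\hat\eta_1<\cdots<\hat\eta_{\widehat K}$.

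Start from $(s,e)=(0,T)$.
\begin{enumerate}
\item If $e-s=1$, stop. Otherwise compute \eqref{eq:frac} from $Y_{s+1},\ldots,Y_e$, with $L$ of order $e-s-1$.
\item If $\max_j|S_j|\le\lambda$, stop.
\item Otherwise let $\hat\jmath$ maximize $|S_j|$, record $s+\hat\jmath$, and repeat on $(s,s+\hat\jmath)$ and on $(s+\hat\jmath,e)$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} is binary segmentation with this statistic. The discrete sine transform diagonalizes $L$, so a step on $m$ observations costs $O(m\log m)$ operations.

\section{Theory}
\label{sec:theory}

We first analyze Algorithm~\ref{alg} for step functions, and then for arbitrary signals. After that we determine the best performance of a scan for each order $d$. Throughout, $T\ge3$.

\subsection{Multiple change point detection with the fractional prior}

In this subsection and the next, $d=1$. The working model need not be correct.

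\begin{assumption}
\label{as1}
The errors have mean zero, and either (a) they are independent with $\mathbb E\exp(|\epsilon_t|/\sigma)\le2$ for all $t$, or (b) they are jointly Gaussian with covariance at most $\sigma^2I$ in the positive semidefinite order.
\end{assumption}

This allows Laplace errors, unequal variances, and Gaussian errors with short-range dependence.

We also consider a customary local refit. Put $\hat\eta_0=0$ and $\hat\eta_{\widehat K+1}=T$. Let $m_k^-$ and $m_k^+$ be the means of the data on $(\hat\eta_{k-1},\hat\eta_k]$ and $(\hat\eta_k,\hat\eta_{k+1}]$. Let $\tilde\eta_k$ minimize $(m_k^+-m_k^-)\sum_{t\le j}\{Y_t-(m_k^-+m_k^+)/2\}$ over the integers $j$ between the midpoints of these two intervals.

\begin{theorem}
\label{thm:rec}
Let Assumption~\ref{as1} hold. There are absolute constants $C_0,C_1,C_2,c>0$ and an event $\Omega$, determined by the errors, with $P(\Omega)\ge1-T^{-2}$, such that the following holds for every $\lambda\ge C_0\sigma\log T$ and every $f$. Call $\eta_k$ strong if $\kappa_k^2\Delta_k\ge C_1\lambda^2$.
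\begin{itemize}
\item[(a)] On $\Omega$, every strong $\eta_k$ is at distance less than $C_1\lambda^2/\kappa_k^2$ from an output of Algorithm~\ref{alg}.
\item[(b)] If all change points are strong, then on $\Omega$
\[
\widehat K=K\qquad\text{and}\qquad|\hat\eta_k-\eta_k|\le C_2\,\frac{\sigma^2\log^2T}{\kappa_k^2}\quad\text{for all }k.
\]
\item[(c)] If all change points are strong and Assumption~\ref{as1}(a) holds, then for all $k$ and all $r\ge1$,
\[
P\big(\Omega\cap\{|\tilde\eta_k-\eta_k|\ge r\}\big)\le2\exp\big(-cr\min\{\kappa_k^2/\sigma^2,\ \kappa_k/\sigma\}\big).
\]
\end{itemize}
\end{theorem}

With $\lambda=C_0\sigma\log T$, the only requirement is $\En_k\gtrsim\log^2T$. Segments of length one may occur next to segments of length comparable to $T$, and the jump sizes may differ by any factor. For $\kappa_k\le\sigma$, part (c) gives the minimax localization rate $\sigma^2/\kappa_k^2$ \citep{wyr20,ver23}.

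Under Assumption~\ref{as1}, no method can replace $\log^2T$ by a smaller order in the energy condition. To see this, take standard Laplace errors and a spike of height $\kappa=\frac12\log T$ at a uniformly chosen interior time. The likelihood ratio of one observation is at most $e^\kappa$. Hence the $\chi^2$ divergence from the model $f=0$ is at most $e^\kappa/(T-2)$, which tends to zero. For independent Gaussian errors, methods that search over many intervals need one logarithm less. Theorem~\ref{thm:lim} shows that no scan can match them.

\subsection{An oracle inequality for arbitrary signals}

Let $\hat f$ equal the mean of the data on each segment found by Algorithm~\ref{alg}. Write $K(g)$ for the number of jumps of $g\in\R^T$.

\begin{theorem}
\label{thm:or}
In the setting of Theorem~\ref{thm:rec}, there is an absolute constant $C$ such that on $\Omega$, for all $f,g\in\R^T$,
\begin{align*}
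\widehat K&\le C\big\{K(g)\log T+\lambda^{-2}\|f-g\|^2\log^2T\big\},\\
\|\hat f-f\|^2&\le C\big\{\|f-g\|^2\log^2T+(K(g)+1)\,\lambda^2\log T\big\}.
\end{align*}
\end{theorem}

For $\lambda\asymp\sigma\log T$, the greedy fit therefore matches the best trade-off between approximation error and number of jumps, up to logarithms. For example, if $f$ has bounded total variation and $\sigma$ is fixed, taking $K(g)\asymp T^{1/3}$ gives the minimax mean squared error $T^{-2/3}$ up to logarithms \citep{mam97}. For regression trees, such bounds are classically obtained by global optimization \citep{don97}. No such bound holds for the standardized CUSUM with the same threshold, because a central spike of height $\sigma\sqrt T$ changes it by only $O(\sigma)$.

\subsection{The limits of testing one location at a time}

Now let $d\ge1$ be arbitrary, and let the errors be independent $\mathcal N(0,\sigma^2)$. We call a scan \emph{reliable at energy} $E$ if, for every $f$, the following hold with probability at least $1-T^{-2}$.
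\begin{itemize}
\item[(R1)] If $K=0$, there is no alarm.
\item[(R2)] If $\En_k\ge E$ for some $k$, there is an alarm.
\item[(R3)] If $K\ge1$ and $\En_k\ge E$ for all $k$, then $|\hat\jmath-\eta_k|<\Delta_k/2$ for some $k$.
\end{itemize}
These conditions concern only the first proposed change. They apply equally to binary segmentation and to the thresholding rule of \citet{cap21}, whose output contains the location with the largest score whenever it is nonempty.

\begin{theorem}
\label{thm:lim}
Let $\Phi_1(T)=\log^2T$, and let $\Phi_d(T)=T^{2d-3}\log T$ for $d\ge2$. For each $d$ there are constants $c_d,C_d,T_d>0$ such that the following hold for $T\ge T_d$.
\begin{itemize}
\item[(a)] Some scan with equal $b_j$ is reliable at energy $C_d\Phi_d(T)$. For $d=1$, its statistic is \eqref{eq:frac}.
\item[(b)] If a scan with $\max_jb_j\le B\min_jb_j$ is reliable at energy $E$, then $E\ge c_d\Phi_d(T)/B$. This remains true if (R1)--(R3) are required only for $K\le\max\{4,d+1\}$.
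\end{itemize}
\end{theorem}

Part (b) assumes nothing about the vectors $w_j$. Every rule that maximizes the absolute value of a linear statistic and compares it with a threshold has $B=1$. In \eqref{eq:odds} we have $B=O(\log T)$, for every $\Sigma$, whenever $q_j\le1/4$ and both $1/q_j$ and $\tau_{1,j}$ are polynomially bounded in $T$. The solo approach to kinks then needs energy at least of order $T$, whatever the nuisance covariance. Methods that isolate the changes need only order $\log T$ \citep{bar19,gav23}.

The proof of (b) for $d\ge2$ uses signals with nearby changes. For translation-invariant statistics, two separated kinks already cause the problem. Consider the filter $\sum_{i\in\Z}F(j-i)(D^2\mathbf Y)_i$, where $F\in\ell^2(\Z)$ is nonzero. Its mean under a unit kink at $k$ is $F(\cdot-k)$, and its standard deviation is $\sigma\|D^2F\|$. Let its width $h$ be one plus the diameter of $\{x:|F(x)|\ge\|F\|_\infty/2\}$.

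\begin{proposition}
\label{prop:filter}
Let $\delta\ge1$ be an integer. Suppose that the absolute mean of the filter attains its maximum within distance $\delta$ of a kink whenever there is one kink, or there are two equal kinks at least $3\delta$ apart. Then, for an absolute constant $C$,
\[
\|F\|_\infty^2/\|D^2F\|^2\le C\,h^2\min\{\delta,h\}.
\]
\end{proposition}

The best order of this ratio at width $h$ is $h^3$. So every filter that attains this order misplaces its peak by a distance of order $h$ on some noiseless signal with at most two kinks.

\section{Discussion}
\label{sec:disc}

The polynomial loss of binary segmentation for jumps comes from the CUSUM statistic. Once the other changes are modeled as fractional Gaussian noise, the greedy recursion loses a single logarithm under Gaussian errors, and no scan loses less. For changes of higher order, every scan loses a power of $T$. This offers an explanation for the contrast that \citet{cap21} observed between constant and linear pieces.

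Three questions remain. First, we have not optimized the constants, nor the logarithms in Theorem~\ref{thm:or}, and we report no numerical study. For white noise, \eqref{eq:frac} has covariance $\sigma^2L^{-1/2}$, so the theory of logarithmically correlated fields may give a sharp calibration of $\lambda$. Second, for $d\ge2$ we do not know the best performance of general scans when a large minimum spacing is known in advance. Third, Theorem~\ref{thm:lim} does not cover priors fitted nonlinearly to the data, and it says little when the $b_j$ differ by polynomial factors.

\appendix

\section{Notation for proofs}
\label{app:not}

We take $\sigma=1$. The constants $c,C>0$ may change from line to line. They are absolute, except in Appendix~\ref{app:lim}, where they may depend on $d$. In Appendices~\ref{app:not} and~\ref{app:aux}, $n\ge2$ is arbitrary. The matrix $L$ has orthonormal eigenvectors and eigenvalues
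\begin{equation}
\label{eq:eig}
\chi_m(j)=\sqrt{2/n}\,\sin(\pi mj/n),\qquad \mu_m=4\sin^2\{\pi m/(2n)\}\ge4m^2/n^2,\qquad 1\le m<n .
\end{equation}
We use the known expansion of the discrete fractional Laplacian \citep{cia18}:
\begin{equation}
\label{eq:p}
(2-2\cos\theta)^{3/4}=\sum_{y\ne0}p(y)(1-\cos y\theta),\qquad p(y)=\frac{\Gamma(5/2)}{\pi\sqrt2}\,\frac{\Gamma(|y|-3/4)}{\Gamma(|y|+7/4)}\asymp|y|^{-5/2}.
\end{equation}
Put $p(0)=0$. We treat two matrices $A=\alpha L+\gamma L^{3/4}$ together, each with two auxiliary functions:
\[
\begin{array}{lllll}
\text{Case I:}&\alpha=0,&\gamma=1,&m(r)=r,&H(r)=r^{1/2};\\
\text{Case II:}&\alpha=1,&\gamma=n^{-1/2},&m(r)=r^{1/2},&H(r)=r^{3/2}n^{-1/2}.
\end{array}
\]
In both cases $H(r)=\gamma r^{5/2}/m(r)^2$, and $\gamma r\le m(r)$ for $r\le n$.

We extend vectors $u,\beta\in\R^{n-1}$ to odd, $2n$-periodic functions on $\Z$. By \eqref{eq:eig} and \eqref{eq:p}, the equation $Au=\beta$ then holds on all of $\Z$, where
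\[
(Au)(x)=\sum_{y\in\Z}\bar p(y-x)\{u(x)-u(y)\},\qquad \bar p(y)=\alpha\mathbf 1\{|y|=1\}+\gamma p(y).
\]
This operator annihilates constants. It satisfies $\sum_\Z\psi\,Au=\sum_\Z u\,A\psi$ when $u$ is bounded and $\psi$ has finite support.

\section{Auxiliary lemmas}
\label{app:aux}

The first lemma is the quantitative maximum principle.

\begin{lemma}
\label{lem:hopf}
Consider Case I or Case II. Let $\beta\in\R^{n-1}$ be nonzero, with change points $\eta_k$, sizes $\kappa_k$ and spacings $\Delta_k$. Let $\delta_k$ be integers with $1\le\delta_k\le\Delta_k$. Put $u=A^{-1}\beta$ and $M=\|u\|_\infty$. There is an absolute constant $c_*>0$ such that, for $1\le j<n$:
\begin{itemize}
\item[(a)] $M\ge c_*\kappa_kH(\delta_k)$ for every $k$;
\item[(b)] $M-|u(j)|\ge c_*\kappa_kH(|j-\eta_k|)$ if $|j-\eta_k|\le\delta_k/2$;
\item[(c)] $M-|u(j)|\ge c_*\min_k\kappa_kH(\delta_k)$ if $|j-\eta_k|\ge\delta_k/4$ for every $k$.
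\end{itemize}
In particular, $|u|$ attains its maximum only at change points.
\end{lemma}

\begin{proof}
Work on $\Z$, and let $\mathcal Z$ be the support of the extended $\beta$. For an image $z$ of $\eta_k$, put $\kappa_z=\kappa_k$ and $\delta_z=\delta_k$. All other points of $\mathcal Z$ are at distance at least $\delta_z$ from $z$. Let $v=M-u$, so that $0\le v\le2M$ and $Av=-\beta$. Since $u$ is odd, $M-|u(j)|=\min\{v(j),v(-j)\}$, and it suffices to bound $v$ from below. For integers $1\le r\le n$ define
\[
V(x,r)=\sum_{y}v(y)\,(r+|y-x|)^{-5/2},\qquad \phi_r(x)=(1-x^2/r^2)_+^2 .
\]

\emph{Step 1: a change point forces $v$ to be large on average.} We claim that
\begin{equation}
\label{eq:bump}
|A\phi_r(x)|\le C\,m(r)\,(r+|x|)^{-5/2}.
\end{equation}
Indeed, $|2\phi_r(x)-\phi_r(x+y)-\phi_r(x-y)|\le\min\{2,8y^2/r^2\}$. Hence $|A\phi_r|\le C(\alpha r^{-2}+\gamma r^{-3/2})$, which gives \eqref{eq:bump} for $|x|\le2r$. For $|x|>2r$ we have $|A\phi_r(x)|=\gamma\sum_yp(y-x)\phi_r(y)\le C\gamma r|x|^{-5/2}$.

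If $z\in\mathcal Z$ and $r\le\delta_z$, then $\beta(z)=\sum_y\beta(y)\phi_r(y-z)=-\sum_yv(y)(A\phi_r)(y-z)$. Therefore
\begin{equation}
\label{eq:one}
\kappa_z\le C\,m(r)\,V(z,r).
\end{equation}
Since $V(z,r)\le CMr^{-3/2}$ and $r^{3/2}/m(r)\ge H(r)$, part (a) follows.

\emph{Step 2: away from change points, $v$ dominates its average.} Suppose that $\beta$ vanishes on $(x-r,x+r)$. Let $a$ be the minimum of $v(y)/\phi_r(y-x)$ over that interval, attained at $x_0$. Then $0\le a\le v(x)$. The function $\tilde v=v-a\phi_r(\cdot-x)$ is nonnegative on $\Z$ and vanishes at $x_0$. As $Av(x_0)=0$,
\[
\sum_y\bar p(y-x_0)\tilde v(y)=-A\tilde v(x_0)=a\,(A\phi_r)(x_0-x)\le Ca\,m(r)r^{-5/2}.
\]
For $y\ne x_0$ we have $\bar p(y-x_0)\ge c\gamma(r+|y-x|)^{-5/2}$. The term $a\phi_r(\cdot-x)$ contributes at most $2ar^{-3/2}\le2a\,m(r)r^{-5/2}/\gamma$ to $V(x,r)$. Thus
\begin{equation}
\label{eq:two}
V(x,r)\le C\,v(x)\,m(r)r^{-5/2}/\gamma .
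\end{equation}
Now let $z\in\mathcal Z$ and $r=|x-z|\ge1$. Then $V(z,r)\le2^{5/2}V(x,r)$. Combining \eqref{eq:one} and \eqref{eq:two} gives
\begin{equation}
\label{eq:local}
v(x)\ge c\,\kappa_zH(r)\qquad\text{if }r\le\delta_z/2,\ \text{ or if }r=1\text{ and }x\notin\mathcal Z .
\end{equation}
This proves (b).

\emph{Step 3: points far from all changes.} Put $\vartheta=\min_k\kappa_kH(\delta_k)$ and
\[
B_z=\{y:|y-z|<\delta_z/4\},\qquad R_z=\{y:\delta_z/4\le|y-z|<\delta_z/2\}.
\]
The sets $R_z$ are disjoint, and $v\ge c\vartheta$ on each of them by \eqref{eq:local}. The complement of $\bigcup_zB_z$ is periodic and contains $0$. Let $x$ minimize $v$ on it, and put $a=v(x)$. We must show that $a\ge c\vartheta$.

We may assume that $x$ lies in no $R_z$, so that $|x-z|\ge\delta_z/2$ for all $z$. If a neighbor of $x$ lies in some $B_z$, then $\delta_z\le3$ and $|x-z|=1$, and \eqref{eq:local} gives the claim. So assume that no neighbor does. We may also assume that $a\le c_1\vartheta$ for a small absolute constant $c_1$.

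Put $v_+=(v-a)_+$ and $Q=\sum_{z\in\mathcal Z}\delta_z|x-z|^{-5/2}\in(0,\infty)$. The function $(a-v)_+$ is at most $a$ and vanishes outside $\bigcup_zB_z$. Since $Av(x)=0$,
\[
\gamma\sum_yp(y-x)v_+(y)\le\sum_y\bar p(y-x)v_+(y)=\sum_y\bar p(y-x)\{a-v(y)\}_+\le C\gamma aQ .
\]
It remains to prove that $\sum_yp(y-x)v_+(y)\ge c\vartheta Q$. We split $Q$ into two parts.

If $\delta_z\ge4$, then $R_z$ has at least $\delta_z/4$ points. Each of them satisfies $v_+(y)\ge c\vartheta$ and $1\le|y-x|\le2|x-z|$. Hence
\[
\vartheta\sum_{z:\,\delta_z\ge4}\delta_z|x-z|^{-5/2}\le C\sum_yp(y-x)v_+(y).
\]
If $\delta_z\le3$, then \eqref{eq:one} gives $V(z,1)\ge c\kappa_z\ge c\vartheta$. Since $c_1$ is small, it follows that $\sum_yv_+(y)(1+|y-z|)^{-5/2}\ge c\vartheta$. Therefore
\begin{align*}
\vartheta\sum_{z:\,\delta_z\le3}\delta_z|x-z|^{-5/2}
&\le C\sum_yv_+(y)\sum_{z\in\Z}(1+|x-z|)^{-5/2}(1+|y-z|)^{-5/2}\\
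&\le C\sum_yv_+(y)(1+|y-x|)^{-5/2}\le C\sum_yp(y-x)v_+(y),
\end{align*}
where the last step uses $v_+(x)=0$. This proves (c).
\end{proof}

\begin{lemma}
\label{lem:w}
Every row $w$ of $L^{-3/4}D$ satisfies $\|w\|^2\le1+\log n$ and $\|w\|_\infty\le3$. Moreover, $\|L^{-3/4}e_j\|_\infty\le C\min\{j,n-j\}^{1/2}$. In Case II with $d\ge2$, every row of $A^{-1}D^d$ has Euclidean norm at most $2^{d-1}$.
\end{lemma}

\begin{proof}
The squared row norms of $L^{-3/4}D$ are the diagonal entries of $L^{-1/2}$. By \eqref{eq:eig}, they are at most $\sum_{m<n}1/m$. Since $\|D^\top\chi_m\|_\infty\le(2\mu_m/n)^{1/2}$, the entries of $L^{-3/4}D$ are at most $(2/n)\sum_m\mu_m^{-1/4}\le2\sqrt2$ in absolute value. With $\rho=\min\{j,n-j\}$, Lemma~\ref{lem:hopf} gives
\[
\|L^{-3/4}e_j\|_\infty=(L^{-3/4})_{jj}\le\frac Cn\sum_{m\ge1}\min\{1,(m\rho/n)^2\}(n/m)^{3/2}\le C\sqrt\rho .
\]

In Case II, put $g=A^{-1}e_j$ and extend it by zero. Up to sign, the $j$th row of $A^{-1}D^d$ is the $d$th difference of $g$. Its norm is therefore at most $2^{d-2}\{\|Lg\|^2+g(1)^2+g(n-1)^2\}^{1/2}$. The eigenvalues of $LA^{-1}$ are at most one, so $\|Lg\|\le1$. By symmetry of $A$ and Lemma~\ref{lem:hopf}, $|g(1)|\le(A^{-1})_{11}\le(L^{-1})_{11}<1$. The same bound holds for $g(n-1)$.
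\end{proof}

The last lemma shows that a large and nearly maximal score is witnessed by a contrast on a symmetric window. Put
\[
\omega_i=\frac{\Gamma(i-1/4)}{\sqrt{2\pi}\,\Gamma(i+1/4)}\asymp i^{-1/2},\qquad
\mathcal C_{j,\rho}(f)=\sum_{i=1}^{\rho}\omega_i\,(f_{j+i}-f_{j+1-i}).
\]

\begin{lemma}
\label{lem:contrast}
Let $f\in\R^n$, $u=L^{-3/4}Df$ and $M=\|u\|_\infty$. There is an absolute constant $c_\circ>0$ such that, for $1\le j<n$ and $\rho=\min\{j,n-j\}$,
\[
|\mathcal C_{j,\rho}(f)|\ge c_\circ M-(M-|u(j)|).
\]
\end{lemma}

\begin{proof}
We are in Case I. By symmetry, assume $j=\rho$. Define the even function
\[
U(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos x\theta}{(2-2\cos\theta)^{3/4}}\,d\theta .
\]
For $i\ge1$, formula 3.631.1 of \citet{gr07} and the reflection formula for $\Gamma$ give
\[
U(i)-U(i-1)=\frac1\pi\int_0^\pi\frac{\sin\{(i-1/2)\theta\}}{\{2\sin(\theta/2)\}^{1/2}}\,d\theta=\omega_i .
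\]
Thus $U(x)=O(|x|^{1/2})$, and $AU$ is well defined. By \eqref{eq:p} and Fubini's theorem, $AU=-\mathbf 1_{\{0\}}$.

Let $\bar U=\max\{U,U(\rho)\}$ and $\psi=\bar U-U$. Then $\psi\ge0$ is supported on $(-\rho,\rho)$, and $\sum\psi\ge c\rho^{3/2}$. We have $A\psi=\mathbf 1_{\{0\}}-N$, where $N=-A\bar U$. The function $N$ is nonnegative, because $\bar U$ is the maximum of two functions on which $A$ is nonpositive. Also $\sum N=1$, because $\sum A\psi=0$. For $\rho\le|y|\le4\rho$,
\[
N(y)=\sum_xp(y-x)\psi(x)\ge c/\rho .
\]
So $N(t-j)\ge c/\rho$ on the set $\{t:2\rho\le|t|<3\rho\}$. This set has $2\rho$ points, and the odd function $u$ sums to zero over it. Hence $|\sum_tN(t-j)u(t)|\le(1-2c)M$. Finally, summation by parts gives
\[
\mathcal C_{j,\rho}(f)=\sum_t\psi(t-j)(Df)_t=u(j)-\sum_tN(t-j)u(t).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:rec}}

Let $\Omega$ be the event that, for every interval $(s,e]$, all coordinates of the statistic \eqref{eq:frac} computed from $\epsilon_{s+1},\ldots,\epsilon_e$, and also $(e-s)^{-1/2}\sum_{t=s+1}^e\epsilon_t$, are at most $\nu$ in absolute value. This involves at most $T^3$ linear forms $\langle w,\epsilon\rangle$. By Lemma~\ref{lem:w}, each has $\|w\|^2\le1+\log T$ and $\|w\|_\infty\le3$. Bernstein's inequality \citep[Theorem 2.8.2]{vers18}, or the Gaussian tail bound, gives
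\[
P(|\langle w,\epsilon\rangle|>\nu)\le2\exp\big(-c\min\{\nu^2/\|w\|^2,\ \nu/\|w\|_\infty\}\big).
\]
So $P(\Omega)\ge1-T^{-2}$ when $\nu$ is a large absolute multiple of $\log T$. We fix this $\nu$ and work on $\Omega$. By the choice of $C_0$, the ratio $\lambda/\nu$ exceeds any absolute constant that we need. We take $C_1>8/c_*^2$.

On an interval visited by the algorithm, let $u$ be the statistic computed from $f$, and let $M=\|u\|_\infty$. Then
\begin{equation}
\label{eq:near}
\|S-u\|_\infty\le\nu,\qquad M-|u(\hat\jmath)|\le2\nu .
\end{equation}

\emph{Part (a).} Suppose that a strong $\eta_k$ is not an output. It then lies inside an interval $(s,e)$ on which the algorithm stops, and there $M\le2\lambda$. Put $r=\min\{\Delta_k,\eta_k-s,e-\eta_k\}$. Lemma~\ref{lem:hopf}(a) gives $r\le4\lambda^2/(c_*\kappa_k)^2<C_1\lambda^2/\kappa_k^2\le\Delta_k$. Hence $s$ or $e$ is at distance $r$ from $\eta_k$. This endpoint is neither $0$ nor $T$, because $r<\Delta_k$.

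\emph{Part (b).} Say that $x$ is \emph{attached} to $\eta_k$ if
\[
|x-\eta_k|<\Delta_k/4\qquad\text{and}\qquad\kappa_k^2|x-\eta_k|\le4\nu^2/c_*^2 .
\]
Say also that $0$ is attached to $\eta_0$ and $T$ to $\eta_{K+1}$. Suppose that $s$ and $e$ are attached to $\eta_{k_1}$ and $\eta_{k_2}$, where $k_1<k_2$. We show that the algorithm stops on $(s,e)$ if $k_2=k_1+1$. We also show that otherwise it records a point attached to some $\eta_k$ with $k_1<k<k_2$. Part (b) then follows by induction.

The change points inside $(s,e)$ are those with $k_1<k<k_2$, and possibly $\eta_{k_1}$ and $\eta_{k_2}$. Write $u=u^\circ+u'$, where $u'$ is the contribution of the last two. By Lemma~\ref{lem:w} and the definition of attachment, $\|u'\|_\infty\le C\nu$. Therefore $\|S-u^\circ\|_\infty\le\lambda$. If $k_2=k_1+1$, then $u^\circ=0$ and the algorithm stops.

Otherwise, let $k_1<k<k_2$. We have $\eta_k-s\ge\frac34(\eta_k-\eta_{k_1})\ge\frac34\Delta_k$, and likewise $e-\eta_k\ge\frac34\Delta_k$. So Lemma~\ref{lem:hopf} applies on $(s,e)$ to both $u^\circ$ and $u$, with $\delta_k=\lceil\Delta_k/2\rceil$. For $u$ we take $\delta_{k_1}=\delta_{k_2}=1$ where needed. By the choice of $C_1$, $c_*\kappa_k\delta_k^{1/2}>2\lambda$ for $k_1<k<k_2$.

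Lemma~\ref{lem:hopf}(a) gives $\|u^\circ\|_\infty>2\lambda$, so a point $x=s+\hat\jmath$ is recorded. Since $\|u^\circ\|_\infty-|u^\circ(\hat\jmath)|\le2\lambda$, Lemma~\ref{lem:hopf}(c) gives $|x-\eta_k|<\delta_k/4$ for some $k$ with $k_1<k<k_2$. Now apply Lemma~\ref{lem:hopf}(b) to the full profile $u$. With \eqref{eq:near}, it gives $c_*\kappa_k|x-\eta_k|^{1/2}\le2\nu$. Thus $x$ is attached to $\eta_k$. The last step does not use the bound on $u'$, so the constants do not grow along the recursion.

\emph{Part (c).} Consider either fitted segment adjacent to $\hat\eta_k$. Its length $\ell$ is at least $\Delta_k/2$. At each end, it may contain $r'\le\ell$ points of the neighboring true segment, across a jump $\kappa'$ with $\kappa'^2r'\le C\nu^2$. These points move its mean by at most $\kappa'r'/\ell\le C\nu\ell^{-1/2}$. The errors move it by at most $\nu\ell^{-1/2}$. For $C_1$ large, $m_k^-$ and $m_k^+$ are therefore within $\kappa_k/4$ of the true levels. The search range contains $\eta_k$ and lies in $(\eta_{k-1},\eta_{k+1})$.

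Suppose without loss of generality that the jump is upward. Then $\tilde\eta_k\ge\eta_k+r$ implies that $\sum_{t=\eta_k+1}^{\eta_k+i}\epsilon_t\le-i\kappa_k/4$ for some $i\ge r$. We have $\mathbb Ee^{-a\epsilon_t}\le e^{Ca^2}$ for $|a|\le c$. Take $a=c\min\{\kappa_k,1\}$ with $c$ small. The maximal inequality for nonnegative supermartingales bounds the probability of this event by $\exp\{-r(a\kappa_k/4-Ca^2)\}\le\exp(-ra\kappa_k/8)$. The case $\tilde\eta_k\le\eta_k-r$ is symmetric. \qed

\section{Proof of Theorem \ref{thm:or}}

For a point $x$ recorded on $(s,e)$, put $\rho_x=\min\{x-s,e-x\}$. On that interval $M\ge\lambda-\nu$. Lemma~\ref{lem:contrast} and \eqref{eq:near} give
\begin{equation}
\label{eq:wit}
|\mathcal C_{x,\rho_x}(f)|\ge c_\circ(\lambda-\nu)-2\nu\ge c_\circ\lambda/2 .
\end{equation}
No earlier output lies inside $(s,e)$. Hence, for every $\ell$, the outputs with $\rho_x\ge\ell$ are at least $\ell$ apart. In the next two paragraphs, $\ell$ runs over powers of two.

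A given jump of $g$ lies in $(x-\rho_x,x+\rho_x)$ for at most four outputs with $\ell\le\rho_x<2\ell$. So at most $CK(g)\log T$ outputs have a jump of $g$ in their window. Every other output satisfies $\mathcal C_{x,\rho_x}(f)=\mathcal C_{x,\rho_x}(f-g)$.

Since $\sum_{\ell\le i<2\ell}\omega_i^2\le C$, two applications of the Cauchy--Schwarz inequality give
\[
\sum_x\mathcal C_{x,\rho_x}(f-g)^2\le C\log T\sum_\ell\ \sum_{x:\,\rho_x\ge\ell}\ \sum_{t:\,|t-x|<2\ell}(f_t-g_t)^2\le C\|f-g\|^2\log^2T .
\]
Together with \eqref{eq:wit}, this proves the bound on $\widehat K$.

Let $\Pi$ be the projection onto vectors that are constant on the fitted segments. Then $\|\hat f-f\|^2=\|f-\Pi f\|^2+\|\Pi\epsilon\|^2$, and $\|\Pi\epsilon\|^2\le(\widehat K+1)\lambda^2$ on $\Omega$.

On each fitted segment with at least two points, form an orthonormal Haar basis by repeated splitting into halves whose sizes differ by at most one. A nonconstant basis vector supported on $\ell$ points equals $D^\top\psi$ for a tent-shaped $\psi$. Extend $\psi$ by zero to $\Z$. Then $\|\psi\|_1\le C\ell^{3/2}$ and $\|D^2\psi\|_1\le C\ell^{-1/2}$. In Case I, therefore,
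\[
\|A\psi\|_1\le\frac12\sum_yp(y)\,\|2\psi-\psi(\cdot+y)-\psi(\cdot-y)\|_1\le C\sum_{y\ge1}y^{-5/2}\min\{y^2\ell^{-1/2},\ell^{3/2}\}\le C .
\]
The algorithm stopped on this segment, so $M\le2\lambda$ there. The Haar coefficient of $f$ is $\langle\psi,Df\rangle=\sum_\Z u\,A\psi$, which is at most $C\lambda$ in absolute value. In total, at most $CK(g)\log T$ of these basis vectors have a nonzero inner product with $g$. On the others, $f$ and $f-g$ have the same coefficients. Thus $\|f-\Pi f\|^2\le\|f-g\|^2+C\lambda^2K(g)\log T$, and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:lim}}
\label{app:lim}

\subsection*{Upper bound}

Use the statistic $A^{-1}D^d\mathbf Y$, with Case I for $d=1$ and Case II for $d\ge2$. By Lemma~\ref{lem:w}, its noise is at most $\nu$ in every coordinate with probability at least $1-T^{-2}$. Here $\nu^2=C\log^2T$ for $d=1$, and $\nu^2=C\log T$ for $d\ge2$. Take $b_j=\nu^2$, which gives (R1).

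If $d=1$, then $\kappa_k^2H(\Delta_k)^2=\En_k$. If $d\ge2$, then $\kappa_k^2H(\Delta_k)^2=\En_k\Delta_k^{4-2d}/n\ge\En_kT^{3-2d}$. So $\En_k\ge C_d\Phi_d(T)$ implies $c_*\kappa_kH(\Delta_k)>2\nu$. Now Lemma~\ref{lem:hopf}(a) gives (R2). Since $M-|u(\hat\jmath)|\le2\nu$, Lemma~\ref{lem:hopf}(c) gives (R3).

\subsection*{Three consequences of reliability}

Rescale a reliable scan so that $1\le b_j\le B$. Let $W$ have rows $w_j$, and put $R=\max_j\|w_j\|$. Apply (R1) to large multiples of a polynomial of degree less than $d$. This shows that $W$ annihilates such polynomials. Hence $W=GD^d$ for a square matrix $G$.

Let $z$ satisfy $P(|\mathcal N(0,1)|>z)=T^{-2}$, so that $z^2\ge3.6\log T$ for large $T$. By (R1), $z\|w_j\|\le b_j^{1/2}$ for all $j$. Thus
\begin{equation}
\label{eq:R}
R^2\le B/(3\log T).
\end{equation}
Moreover, $|\langle w_j,\epsilon\rangle|\le0.8\,b_j^{1/2}$ for all $j$, except with probability $2Te^{-0.32z^2}=o(1)$. If $\|Wf\|_\infty\le1/5$, there is no alarm on this event. So (R2) implies
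\begin{equation}
\label{eq:det}
\|Wf\|_\infty>1/5\qquad\text{whenever }\max_k\En_k\ge E .
\end{equation}

Finally, call a set $J$ \emph{clustered} if each of its points is within distance two of another. For such $J$,
\begin{equation}
\label{eq:mp}
\|G\beta\|_\infty=\max_{j\in J}|(G\beta)_j|\qquad\text{for all $\beta$ supported in }J .
\end{equation}
By continuity, it suffices to check this when the support is exactly $J$. Then all $\Delta_k\le2$, so (R3) requires $\hat\jmath\in J$ for large multiples of $\beta$. If \eqref{eq:mp} failed, the probability of $\hat\jmath\in J$ would tend to zero as the multiple grows.

We use \eqref{eq:det} and \eqref{eq:mp} only for supports with at most $\max\{4,d+1\}$ points.

\subsection*{Lower bound for $d=1$}

Let $k\in[T/4,T/2]$ be an integer, and let $\ell\in[2,T/4]$ be a power of two. Put $f^{k,\ell}=\ell^{-1/2}\mathbf 1_{(k,k+\ell]}$. Both jumps of $\sqrt E\,f^{k,\ell}$ have energy $E$. By \eqref{eq:det} and \eqref{eq:mp},
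\[
\sum_{j\in\{k,\,k+1,\,k+\ell,\,k+\ell+1\}}\langle w_j,f^{k,\ell}\rangle^2\ge\frac1{25E}.
\]
Sum this over the at least $cT\log T$ pairs $(k,\ell)$. For fixed $j$, the vectors $f^{k,\ell}$ that occur fall into four families with nested supports. Each family has a Gram matrix with entries $2^{-|a-a'|/2}$, where $a$ and $a'$ are values of $\log_2\ell$. Its operator norm is less than $6$. The total is therefore at most $24TR^2$. By \eqref{eq:R}, $E\ge c\log^2T/B$.

\subsection*{Lower bound for $d\ge2$}

Let $g_k$ be the $k$th column of $G$. It is nonzero by \eqref{eq:det}. We first show that it is close to a multiple of a nearby column. Precisely, if $d<k<n-d$, then
\begin{equation}
\label{eq:pair}
\|g_k-a\,g_l\|_\infty\le2dR\qquad\text{for some }l\in\{k+1,\ldots,k+d\}\text{ and }a\in\R .
\end{equation}
By symmetry, the same holds with some $l\in\{k-d,\ldots,k-1\}$.

Let $J=\{k,\ldots,k+d\}$. Since $d\ge2$, the set $J$ and all the sets $J\setminus\{i\}$ are clustered. By \eqref{eq:det} and \eqref{eq:mp}, the submatrix $G_{JJ}$ is invertible and satisfies condition (b) of Proposition~\ref{prop:mp}. It therefore satisfies (a), and its inverse $\tilde A$ satisfies (c).

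The spike $f=e_{k+d}$ has $\beta=D^df$ supported on $J$, with $|\beta_k|=1$ and $\|G\beta\|_\infty\le R$. Hence
\[
1=\Big|\sum_{j\in J}\tilde A_{kj}(G\beta)_j\Big|\le2|\tilde A_{kk}|R .
\]
Choose $l\in J\setminus\{k\}$ to maximize $|\tilde A_{kl}|$. By Proposition~\ref{prop:mp}(a), the submatrix of $G$ on $\{k,l\}$ is invertible. So there is a vector $\beta'$ supported on $\{k,l\}$ with $(G\beta')_k=1$ and $(G\beta')_l=0$. By Proposition~\ref{prop:mp}(a) and \eqref{eq:mp}, $\|G\beta'\|_\infty=1$. Therefore
\[
|\beta'_k|\ge|\tilde A_{kk}|-\sum_{j\in J\setminus\{k,l\}}|\tilde A_{kj}|\ge\frac{|\tilde A_{kk}|}d\ge\frac1{2dR}.
\]
Dividing $\beta'$ by $\beta_k'$ proves \eqref{eq:pair}.

Put $\bar g_k=g_k/\|g_k\|_\infty$. In any norm, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$ for nonzero $x,y$. So \eqref{eq:pair} gives
\begin{equation}
\label{eq:unit}
\min_\pm\|\bar g_k\pm\bar g_l\|_\infty\le4dR/\|g_k\|_\infty .
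\end{equation}
This also holds if $a=0$, because the right side is then at least $2$.

Let $k_0$ minimize $\|g_k\|_\infty$ over $[n/4,3n/4]$. By symmetry, assume $k_0\le n/2$. Starting at $k_0$, apply \eqref{eq:unit} repeatedly to the right, until the first index $l\ge k_0+n/8$ is reached. For large $T$, all the indices visited lie in $[n/4,3n/4]$, and there are at most $n$ steps. The triangle inequality gives
\[
\|g_{k_0}-a\,g_l\|_\infty\le4dnR\qquad\text{for some }a\in\R .
\]
The signal with $\beta=\kappa(e_{k_0}-ae_l)$ has a change of size $\kappa$ and spacing at least $n/8$ at $k_0$. Take $\kappa^2=E\,(n/8)^{1-2d}$. Then \eqref{eq:det} gives $4d\kappa nR>1/5$. By \eqref{eq:R}, $E\ge c\,T^{2d-3}\log T/B$. \qed

\section{Proofs of Propositions \ref{prop:mp} and \ref{prop:filter}}

\begin{proof}[Proof of Proposition \ref{prop:mp}]
Clearly (a) implies (b).

Suppose that (c) fails in row $i$, and let $r=\sum_{j\ne i}|A_{ij}|>|A_{ii}|$. Put $u_i=1$, and $u_j=-\mathrm{sign}(A_{ij})A_{ii}/r$ for $j\ne i$. Then $\beta=Au$ has $\beta_i=0$, while $|u_j|<1$ for all $j\ne i$. So (b) fails.

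Assume (c). Let $u=G\beta\ne0$, and let $J$ be the set on which $|u|$ is maximal. Suppose that $\beta$ vanishes on $J$. For $i\in J$ we have $|A_{ii}|\,\|u\|_\infty\le\sum_{j\ne i}|A_{ij}||u_j|$. By (c), this forces $A_{ij}=0$ for all $j\notin J$. Then $A$ is block triangular and $A_{JJ}u_J=0$, which contradicts invertibility. So (a) holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:filter}]
Normalize so that $\|D^2F\|=1$, and put $a=\|F\|_\infty$. By the assumption for one kink, $|F|$ attains $a$ within distance $\delta$ of the origin. After a translation and a change of sign, we may assume that $F(0)=a$, with tolerance $2\delta$ in place of $\delta$. Put $v=a-F\ge0$.

The two first differences of $F$ adjacent to $0$ have opposite signs, so each is at most one in absolute value. The Cauchy--Schwarz inequality then gives $v(x)\le2|x|^{3/2}$. Since $v(h)>a/2$, we obtain $a\le4h^{3/2}$. We may therefore assume $\delta\le h$. Put $v_0=2(3\delta)^{3/2}$. We may also assume $a>4v_0$, since otherwise $a^2\le C\delta^3\le Ch^2\delta$.

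Suppose that $v(x)\le a/2$. Let $l=x+3\delta$ if $x\ge0$, and $l=x-3\delta$ otherwise. Unit kinks at $0$ and $l$ give the mean $u=F+F(\cdot-l)$, and
\[
u(x)\ge2a-v(x)-v_0>v_0 .
\]
By assumption, $\|u\|_\infty=|F(y)+F(x')|$ for some $y$ and $x'$ with $|y|\le2\delta$ and $|x'|\ge|l|-2\delta=|x|+\delta$. Now $F(y)+F(x')\ge(a-v_0)-a=-v_0$, so this extreme value is positive. Comparing it with $u(x)$ gives $v(x')\le v(x)+v_0$.

Start at $x=0$ and repeat this step $i=\lfloor a/(2v_0)\rfloor\ge a/(4v_0)$ times. We reach a point $x$ with $|x|\ge i\delta$ and $F(x)\ge a/2$. Thus $i\delta\le h$, and $a\le4v_0h/\delta\le Ch\sqrt\delta$.
\end{proof}

\end{document}
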